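# No Affinity Score Rescues the Temperature: Sharp Lower Bounds for Over-Specified Sigmoid-Gated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham et al. found that the temperature of a sigmoid-gated mixture of experts interacts with the inner product affinity score. They proposed a Euclidean score, for which they report the estimation rate $\sqrt{Kdk\log(n)/n}$ with $k$ fitted experts. We exhibit a second interaction, between the temperature and the gate intercepts, which no affinity score removes, and we determine its cost. (i) At every true model, ruling out a given lower temperature takes at least $\exp((4+o(1))k/\mathcal C)$ samples, where $\mathcal C$ is a sum of condenser capacities. (ii) If the intercepts are confined to $[-B,B]$ and $k$ exceeds a multiple of $\log n$, the minimax error for the temperature is at least $n^{-\omega_*/2+o(1)}$, where $\omega_*$ is a harmonic measure that is exponentially small in $B$. Both bounds hold for every score, even when all gating keys and experts are known. In that setting, under a rank condition, we prove matching upper bounds, so both exponents are exact.

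## 1 Introduction

A mixture of experts (MoE) [1] averages several predictors with input-dependent weights. In a sigmoid gate, each expert has a key $\alpha$ and an intercept $\beta$. It receives a weight proportional to $\sigma((s(\alpha,x)+\beta)/\tau)$, where $s$ is an affinity score and $\tau$ is a shared temperature. Sigmoid gates appear in large language models [2], and learning the temperature was proposed in [3].

Pham et al. [4] study this gate with multinomial logistic experts, in the over-specified setting where $k$ experts are fitted to a model with $k^*<k$. They give each gate a free positive scale, so that several fitted experts can share the role of one true expert. For the score $\alpha^\top x$, they show that a partial differential equation ties $\tau$ to $(\alpha,\beta)$ and obstructs estimation. For the score $\|\alpha-x\|$ that equation fails. Their Theorem 3 then states the rate $\mathcal O_P(\sqrt{Kdk\log(n)/n})$, for $K$ classes in dimension $d$, in a loss that includes the temperature.

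The constant in this bound may depend on $k$, on the parameter space and on the true model. It is therefore unclear how much a better score can achieve, or how many spare experts one can afford. The obstacle turns out to be the free scales themselves: a sigmoid is a positive mixture of shifted sigmoids of any lower temperature.

**Contributions.** We prove the following results, summarized in Table 1.

*Exponential sample complexity for every score.* At every true model, the number of samples needed to rule out a lower temperature is exponential in $k$. Section 3 identifies the constant in the exponent. It also gives a related lower bound for the expert slopes.

*An exact minimax exponent on compact parameter spaces.* Bounding the intercepts restores a polynomial rate, but its exponent varies continuously with the bound. Section 4 identifies the exponent as a harmonic measure and shows that the parametric rate is lost at $k\asymp\log n$.

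Section 5 discusses implications and limitations. All proofs are in the appendices.

**Table 1.** Results for the temperature. Lower bounds hold for every score. Upper bounds assume known keys and experts and Assumption (A).

| Fitted experts | Intercepts | Result | Theorems |
|---|---|---|---|
| $k\to\infty$ | $O(\log k)$, or unrestricted | sample complexity $e^{(4+o(1))k/\mathcal C(\tau)}$ | 1, 2 |
| $k\ge C\log n$ | $O(\log\log n)$, or unrestricted | minimax error of constant order | 1 |
| $k=o(\log n)$ | in $[-B,B]$ | minimax error $n^{-1/2+o(1)}$ | 3 |
| $k\ge C\log n$ | in $[-B,B]$ | minimax error $n^{-\omega_*/2+o(1)}$ | 3 |

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\sigma(z)=1/(1+e^{-z})$, and $\widehat{\mathbb C}$ is the Riemann sphere. The Total Variation and Hellinger distances $d_V,d_H$ are normalized to lie in $[0,1]$. For conditional densities $p_G,p_{G'}$, put
$$V(G,G')=\mathbb E_X\,d_V(p_G(\cdot|X),p_{G'}(\cdot|X)),\qquad H(G,G')^2=\mathbb E_X\,d_H^2(p_G(\cdot|X),p_{G'}(\cdot|X)).$$
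Positive constants $c,C$ may change from line to line. They never depend on $n$, on $k$, or on the gap between two temperatures.

## 2 Related Work

Rates for sigmoid gating in regression are studied in [5, 6], and rates for softmax-gated classification in [7]. The interaction of a temperature with a softmax gate is analyzed in [8]. These works, like [4], treat the number of fitted experts as a constant. For mixtures of logistic regressions with arbitrarily many components, [9] studies estimation of the regression function.

The closest statistical results concern a common scale in a location mixture. Wu and Yang [10] obtain lower bounds for Gaussian mixtures with unknown variance by trading variance for extra atoms through Gauss–Hermite quadrature. Zhang and Zhang [11] use the same construction to settle the order of the Ho–Nguyen system. Our Theorem 1 follows this idea. Ishwaran [12, 13] shows that, in Weibull mixtures, the optimal rate for the scale depends on a moment constraint on the mixing law. There the mixture is observed on the whole line. Here it is seen only through a bounded range of scores, and even compact support does not restore the parametric rate.

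Our analytic tools are classical. Identity (3) below is the scalar case of Kato's formula for fractional powers [14], and its kernel is Lamperti's law [15] on a logarithmic scale. The multinomial version underlies nested logit models [16]. Gonchar [17] showed that condenser capacity governs rational approximation of Markov functions, and explicit error bounds are in [18]. Our Lemma 4 is a variant of those bounds that tracks the temperature gap and the location of the poles. Interpolation with prescribed poles goes back to Walsh [20], and harmonic measure is known to govern the stability of analytic continuation [21]. To our knowledge, the statistical results in Theorems 1–3 are new.

## 3 Sample Complexity at a Fixed True Model

**Problem setup.** We observe $n$ i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times[K]$, where $\mathcal X\subset\mathbb R^d$ is bounded and the law of $X$ is fixed. As in [4], a mixing measure $G=\sum_i w_i\delta_{(\alpha_i,\beta_i,\tau,a_i,b_i)}$, with scales $w_i=\exp(\gamma_i)>0$, defines
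$$p_G(y|x)=\frac{\sum_i w_i\,\sigma\big((s(\alpha_i,x)+\beta_i)/\tau\big)\,f(y|x;a_i,b_i)}{\sum_i w_i\,\sigma\big((s(\alpha_i,x)+\beta_i)/\tau\big)},\qquad f(y|x;a,b)=\frac{e^{a_y^\top x+b_y}}{\sum_{\ell\in[K]} e^{a_\ell^\top x+b_\ell}}.\tag{1}$$
The score $s$ is any function that is bounded and measurable in $x$. This includes the inner product, cosine and Euclidean scores.

Fix a true measure $G^*$ with $k^*$ distinct experts $f_1,\dots,f_{k^*}$ and temperature $\tau^*>0$. Write $s_j(x)=s(\alpha_j^*,x)$. Let $I_j$ be a compact interval of length $L_j>0$ that contains $s_j(\mathcal X)$.

**The oracle class.** Let $\mathcal O_k$ consist of the measures with at most $k$ atoms, each of which has $(\alpha_i,a_i,b_i)=(\alpha_j^*,a_j^*,b_j^*)$ for some $j$. Put $\mathcal O_\infty=\bigcup_k\mathcal O_k$. This is the problem that remains after an oracle reveals all keys and experts. Lower bounds over $\mathcal O_k$ therefore also hold when the keys and experts must be learned.

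A member of $\mathcal O_\infty$ is described by its temperature and by finitely supported measures $\mu_j=\sum_i w_i\delta_{\beta_i}$, where the sum runs over the copies of expert $j$. Then
$$p_G=\sum_j\pi_jf_j,\qquad \pi_j(x)=\frac{M_j(s_j(x))}{\sum_lM_l(s_l(x))},\qquad M_j(s)=\int\sigma\Big(\frac{s+\beta}{\tau}\Big)\,d\mu_j(\beta).\tag{2}$$

**Assumption.** The following condition is used only for upper bounds.

**(A)** The set $\mathcal X$ is open, and $X$ has a density that is bounded below on compact subsets of $\mathcal X$. For every $j$ and every interior point $s$ of $I_j$, there are $x\in\mathcal X$ and $l\ne j$ such that:

- $s_j(x)=s$;
- the vectors $f_1(\cdot|x),\dots,f_{k^*}(\cdot|x)\in\mathbb R^K$ are linearly independent;
- $s_j$ and $s_l$ are $C^1$ near $x$, with linearly independent gradients at $x$.

For example, take the Euclidean score with $k^*\ge2$ distinct keys and the smallest intervals $I_j$. Let $X$ be uniform on a bounded connected open set in dimension $d\ge2$. Then (A) holds if the experts are linearly independent at every input. Indeed, a sphere that meets $\mathcal X$ meets it at a point off the line through two given keys.

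We begin with the interaction between the temperature and the intercept.

**Proposition 1** (Nonlocal interaction). *For $\rho\in(0,1)$ and $z\in\mathbb R$,*
$$\sigma(\rho z)=\int_{\mathbb R}\sigma(z+v)\,\kappa_\rho(v)\,dv,\qquad \kappa_\rho(v)=\frac{\sin\pi\rho}{2\pi(\cosh\rho v+\cos\pi\rho)},\tag{3}$$
*and $\kappa_\rho$ is a probability density. Consequently, for every value $s$ of the score, the gate $g(\beta,\tau)=\sigma((s+\beta)/\tau)$ satisfies*
$$\tau\frac{\partial g}{\partial\tau}=\int_0^\infty\frac{g(\beta+\tau v,\tau)+g(\beta-\tau v,\tau)-2g(\beta,\tau)}{4\sinh^2(v/2)}\,dv.\tag{4}$$

The proof is in Appendix B.1. Equation (4) does not involve the key, so changing the score cannot remove it. It is an integral equation, so checking the linear independence of finitely many derivatives does not detect it.

**Capacity.** Let $\mathsf K(r)=\int_0^1[(1-t^2)(1-r^2t^2)]^{-1/2}dt$, and define
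$$\operatorname{cap}(\ell)=\frac{\mathsf K(\sqrt{1-e^{-\ell}})}{\pi\,\mathsf K(e^{-\ell/2})},\qquad \mathcal C(\tau)=\sum_{j=1}^{k^*}\operatorname{cap}(L_j/\tau).$$
The function $\operatorname{cap}$ is continuous and increasing. The standard bounds for the Grötzsch ring function give $\ell\le\pi^2\operatorname{cap}(\ell)\le\ell+\log16$. Let $\sigma_*=\min_j\min_{s\in I_j}\sigma((s+\beta_j^*)/\tau^*)$.

**Theorem 1.** *There is a constant $C_0$, depending only on $G^*$ and the intervals $I_j$, with the following property. For every $\tau\in[\tau^*/2,\tau^*)$ and $k\ge2k^*$, some $G\in\mathcal O_k$ has temperature $\tau$, has all intercepts bounded by $4\tau\log k+C_0$ in absolute value, and satisfies*
$$H(G,G^*)\le\frac{32}{\sigma_*}\Big(1-\frac{\tau}{\tau^*}\Big)\exp\Big(-\frac{2(k-2k^*)}{\mathcal C(\tau)}\Big).$$
*As a result, every estimator of the temperature has expected absolute error at least*
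$$c\,\min\big\{1,\ e^{2k/\mathcal C(\tau^*/2)}\,n^{-1/2}\big\}$$
*at $G^*$ or at one of these measures.*

The proof is in Appendix A.1. In particular, $O(\log n)$ experts with intercepts of size $O(\log\log n)$ can conceal a factor of two in the temperature.

The effect is already large for small $k$. The Euclidean experiment in [4] has $k^*=2$, $\tau^*=2$, $L_1=L_2=1$ and $\sigma_*=\sigma(2.25)$. With $k=12$ and $\tau=1$, Theorem 1 gives $H<1.5\cdot10^{-8}$. Telling the two temperatures apart then takes more than $10^{14}$ samples.

We next show that the exponent is exact. Let $n_k(\tau)$ be the least sample size at which some test of $G^*$ against all members of $\mathcal O_k$ with temperature $\tau$ has worst-case error probabilities summing to at most $1/2$.

**Theorem 2.** *Under Assumption (A), for every $\tau\in[\tau^*/2,\tau^*)$,*
$$\lim_{k\to\infty}\frac{\log n_k(\tau)}{k}=\frac{4}{\mathcal C(\tau)}.$$
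*The lower bound holds without Assumption (A).*

The proof is in Appendix A.2. The score enters this limit only through the lengths $L_j$ of its ranges.

A logistic expert is also a mixture of sharper logistic experts. This yields a lower bound that applies even without a temperature.

**Proposition 2** (Expert slopes). *Fix $\rho\in(0,1)$ and let $d_0=\min\{d,K-1\}$. For every $k\ge k^*$, each true component $j$ can be split into components with the same key and gate intercept, but with expert slope $a_j^*/\rho$, so that the resulting measure $G$ has at most $k$ atoms and*
$$H(G,G^*)\le C\exp(-ck^{1/d_0}).$$
*The new expert intercepts are $O(k^{1/d_0})$. The same holds for the softmax gate.*

The proof is in Appendix B.5. For binary classification, estimating nonzero expert slopes within a constant factor thus takes $e^{\Omega(k)}$ samples under either gate.

## 4 Minimax Rate with Bounded Intercepts

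The intercepts in Theorem 1 grow slowly with $k$. We now keep them in a fixed interval.

**Problem setup.** Fix $B>0$ and $0<\tau_0<\tau_1$. For $k\le\infty$, let $\mathcal O_k(B)$ consist of the $G\in\mathcal O_k$ such that
$$\tau\in[\tau_0,\tau_1],\qquad \operatorname{supp}\mu_j\subset[-B,B],\qquad \mu_j(\mathbb R)\in[w_j^*/2,\,2w_j^*]\quad\text{for all }j.$$
The last condition prevents any true expert from disappearing. The minimax error is
$$R_n(k)=\inf_{\widehat\tau}\ \sup_{G\in\mathcal O_k(B)}\mathbb E_G\,|\widehat\tau-\tau(G)|.$$

**Harmonic measure.** For each $j$ and $\tau$, consider the intervals
$$E=\exp(I_j/\tau)=[t_1,t_2],\qquad F=-\exp([-B,B]/\tau)=[-u_2,-u_1].$$
Let $\omega$ be the continuous function on $\widehat{\mathbb C}$ that equals $1$ on $E$, equals $0$ on $F$, and is harmonic elsewhere. Thus $\omega(z)$ is the probability that planar Brownian motion from $z$ hits $E$ before $F$. Set
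$$\omega_j(\tau)=\max\{\omega(0),\omega(\infty)\},\qquad \omega_*=\min_{\tau\in[\tau_0,\tau_1]}\ \max_{j\in[k^*]}\ \omega_j(\tau)\in(0,1).$$
With $Q(t)=(t-t_1)(t-t_2)(t+u_1)(t+u_2)$, we have explicitly
$$\omega_j(\tau)=\frac{\max\Big\{\int_{-u_1}^0|Q|^{-1/2}dt,\ \int_{-\infty}^{-u_2}|Q|^{-1/2}dt\Big\}}{\int_{-u_1}^{t_1}|Q|^{-1/2}dt}.\tag{5}$$

**Theorem 3.** *The following hold as $n\to\infty$.*

1. *For every score, if $\mathcal C(\tau_0)\log n\le k_n\le\infty$, then $R_n(k_n)\ge n^{-\omega_*/2-o(1)}$.*
2. *Under Assumption (A), for the same range of $k_n$, we have $R_n(k_n)=n^{-\omega_*/2+o(1)}$.*
3. *Under Assumption (A), if $k^*\le k_n=o(\log n)$, then $R_n(k_n)=n^{-1/2+o(1)}$.*

The proof is in Appendix A.3. The exponent has a simple source. In the variable $t=e^{s/\tau}$, the data reveal the gate on $E$, and a gate of temperature $\tau$ has poles only on $F$. A change of temperature creates branch points at $0$ and $\infty$. Detecting it requires analytic continuation from $E$ to one of those two points.

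As $B\to\infty$, the numerator of (5) is of order $e^{-B/\tau}$ and the denominator is of order $e^{-B/(2\tau)}$. Therefore
$$\omega_*\asymp e^{-B/(2\tau_0)}.$$
Accuracy $\varepsilon$ requires $\varepsilon^{-2/\omega_*+o(1)}$ samples. This is a polynomial whose degree is exponential in $B/\tau_0$.

The lower bound does not rely on vanishing weights, since the scales in its construction have bounded ratios. Outside the oracle class, the repeated experts can be made distinct by an arbitrarily small perturbation, which does not affect the bound.

## 5 Discussion

The Euclidean score removes the scaling symmetry between the temperature and the keys. The interaction (4) survives it, as it survives every score. Our results do not contradict a parametric rate for fixed $k$ and fixed $G^*$. They show that such a rate cannot hold uniformly with polynomial dependence on $k$, even when the temperature, keys, intercepts and experts lie in a fixed compact set.

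**Practical implications.**

*(I.1) A low fitted temperature may be an artifact of spare experts.* Copies of an expert with different intercepts imitate a warmer gate with exponentially small error.

*(I.2) The range of the intercepts needs to be controlled.* With many experts, the attainable exponent decays exponentially in $B/\tau_0$, whichever score is used.

**Limitations and Future Directions.** The lower bounds apply to the full model. The matching upper bounds assume known keys and experts, and Assumption (A) forces $K\ge k^*$. With unknown keys and experts, the optimal rates may be slower still. We have not determined the exponent in Theorem 3 when $k$ is a small multiple of $\log n$, and we do not claim that Proposition 2 is sharp. All the lower bounds concern parameter recovery; in the oracle class, prediction remains nearly parametric (Lemma 3).

# Supplementary Material

Appendix A proves the theorems. Appendix B proves the two propositions and Lemmas 1–4.

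## A Proofs of Main Results

We use Le Cam's bound in the following form. The Total Variation distance between the $n$-sample laws of $G$ and $G'$ is at most $\sqrt{2n}\,H(G,G')$. Hence, if $8nH(G,G')^2<1$, every test between them has total error above $1/2$. Every estimator then has risk at least $|\tau(G)-\tau(G')|/4$ at one of them.

We also use three classical facts [20, 22, 23]. Let $E,F$ be disjoint nondegenerate closed intervals of the extended real line, with $E$ bounded. Define $\omega$ as in Section 4, let $\Omega=\widehat{\mathbb C}\setminus(E\cup F)$, and let $Q$ be the monic polynomial whose zeros are the finite endpoints.

**(C1)** The map $\int Q^{-1/2}dt$ sends the upper half-plane onto a rectangle with $E$ and $F$ as opposite sides, and $\omega$ is an affine coordinate on this rectangle. This gives (5). It also shows that $\omega$ is monotone on each of the two real gaps and depends continuously on the endpoints.

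The domain $\Omega$ is conformal to an annulus $\{1<|w|<e^\Lambda\}$, with $\omega=\log|w|/\Lambda$. The modulus $\Lambda$ decreases when $E$ or $F$ grows. If $F=[-\infty,0]$ and $E=[t,te^\ell]$, then $1/\Lambda=\operatorname{cap}(\ell)$.

**(C2)** Let $\zeta$ be the inverse Joukowski map from $\widehat{\mathbb C}\setminus E$ onto the unit disc, with $\zeta(\infty)=0$ and $\zeta>0$ to the left of $E$. The *Blaschke product for $E$* with zeros $y_1,\dots,y_N\in F$ is
$$\Psi(z)=\prod_{i=1}^N\frac{\zeta(z)-\zeta(y_i)}{1-\zeta(y_i)\zeta(z)}.$$
It is real on $\mathbb R\setminus E$, and $\log|\Psi|=-\sum_i\mathfrak g(\cdot,y_i)$, where $\mathfrak g$ is the Green function of $\widehat{\mathbb C}\setminus E$. The probability measure $\lambda$ on $F$ with density proportional to $|Q|^{-1/2}$ satisfies $\int\mathfrak g(z,y)\,d\lambda(y)=\Lambda(1-\omega(z))$. Hence, for any zeros in $F$,
$$\int\log|\Psi|\,d\lambda=-N\Lambda.\tag{6}$$
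Let $\Psi_N$ have its zeros at the $N$-quantiles of $\lambda$. Weak convergence and the maximum principle give
$$\frac{\log|\Psi_N|}{N}\to-\Lambda(1-\omega)\ \text{ locally uniformly on }\Omega,\qquad \limsup_{N\to\infty}\frac{\log\max_F|\Psi_N|}{N}\le-\Lambda.\tag{7}$$
When $F$ is bounded, the same holds with $(E,F,\omega)$ replaced by $(F,E,1-\omega)$.

**(C3)** (Zolotarev; see [23, §§50–51] and [19, Corollary 3.2].) For every $N\ge0$ there is a real rational function $r_N$ of degree $N$, with all its zeros in $E$, such that $|r_N|\ge1$ on $F$ and $|r_N|\le4e^{-N\Lambda}$ on $E$.

The next three lemmas connect the functions $M_j$ in (2) to the data. Primes refer to $G'$.

**Lemma 1.** *If $G,G'\in\mathcal O_\infty$ and $|M_j/M_j'-1|\le\eta$ on $I_j$ for all $j$, then $H(G,G')\le2\eta$.*

**Lemma 2.** *Assume (A), and fix nondegenerate compact intervals $J_j\subset\operatorname{int}I_j$. There are $v_0,C>0$ with the following property. Let $G\in\mathcal O_\infty$ have temperature in $[\tau_0,\tau_1]$, let $G'\in\mathcal O_\infty(B)$, and suppose $V(G,G')\le v_0$. Then there are $\vartheta_j>0$ such that*
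$$\|\vartheta_jM_j-M_j'\|_{L^1(J_j)}\le C\,V(G,G'),\qquad \sup_{I_j}\vartheta_jM_j\le C.$$

**Lemma 3.** *For every subclass of $\{G\in\mathcal O_\infty:\tau\in[\tau_0,\tau_1]\}$, some estimator $\widehat G$ with values in the subclass satisfies $\mathbb E_GV(\widehat G,G)\le C\log(n)/\sqrt n$ throughout the subclass, for all $n\ge2$. The constant does not depend on the subclass.*

Finally, since $\cosh\rho v+\cos\pi\rho\le\cosh v+1$, the kernel in (3) satisfies
$$\kappa_\rho(v)\ge\pi^{-1}\sin(\pi\rho)\,\sigma'(v).\tag{8}$$

### A.1 Proof of Theorem 1

The main step is a finite version of (3), proved in Appendix B.4.

**Lemma 4.** *Let $\rho\in[1/2,1)$ and $m\ge1$, and let $J\subset[-A,A]$ be a compact interval of length $\ell>0$. There are weights $q_i>0$ and shifts $v_i$, with $|v_i|\le4\log m+C(A)$, such that*
$$\sup_{z\in J}\Big|\sigma(\rho z)-\sum_{i=1}^mq_i\,\sigma(z+v_i)\Big|\le16(1-\rho)\,e^{-2(m-1)/\operatorname{cap}(\ell)}.$$

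Put $\rho=\tau/\tau^*$, $T=(k-2k^*)/\mathcal C(\tau)$ and $m_j=1+\lceil T\operatorname{cap}(L_j/\tau)\rceil$. Then $\sum_jm_j\le k$.

Apply Lemma 4 with $m=m_j$ and $J=(I_j+\beta_j^*)/\tau$. These intervals lie in a bounded set that does not depend on $\tau$. Let $G$ have temperature $\tau$ and
$$\mu_j=w_j^*\sum_iq_i\,\delta_{\beta_j^*+\tau v_i}.$$
Its intercepts obey the stated bound. On $I_j$, the relative error between $M_j$ and the true gate is at most $16(1-\rho)e^{-2T}/\sigma_*$. Lemma 1 now gives the Hellinger bound.

For the last claim, use $\mathcal C(\tau)\le\mathcal C(\tau^*/2)$ and choose
$$1-\rho=\min\{1/2,\ c\,e^{2k/\mathcal C(\tau^*/2)}n^{-1/2}\}$$
with $c$ small. Then $8nH(G,G^*)^2<1$, and Le Cam's bound applies. ∎

### A.2 Proof of Theorem 2

We first prove two inverse bounds. The second is needed for Theorem 3.

**Lemma 5.** *Assume (A), and let $\eta>0$ be small. Let $G'\in\mathcal O_\infty(B)$ have temperature $\tau'$, and let $G\in\mathcal O_\infty$ have temperature $\tau\in[\tau_0,\tau')$. Write $\delta=\tau'-\tau$ and $V=V(G,G')$. Then, with $C$ independent of $G$, $G'$ and $k$:*

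*(a) if $G\in\mathcal O_k$, then $\delta\le C\,e^{(2+\eta)k/\mathcal C(\tau)}\,V$;*

*(b) if $G\in\mathcal O_\infty(B)$, then $\delta\le C\,V^{\omega_*-2\eta}$.*

*Proof.* Both claims are trivial when $V$ exceeds a fixed constant, so we may apply Lemma 2.

**Step 1: a dual inequality.** Fix $j$ and put $t=e^{s/\tau}$ and $\rho=\tau/\tau'$. Since $\sigma(s/\tau+v)=t/(t+u)$ for $u=e^{-v}$, identity (3) gives
$$\vartheta_jM_j(s)=\int\frac{t}{t+u}\,d\nu(u),\qquad M_j'(s)=\int\frac{t}{t+u}\,d\nu'(u).$$
Here $\nu$ is the image of $\vartheta_j\mu_j$ under $\beta\mapsto e^{-\beta/\tau}$. In the variable $v=-\log u$, the finite measure $\nu'$ has density
$$\int\kappa_\rho(v-\beta/\tau)\,d\mu_j'(\beta)\ge c\,\delta\,e^{-|v|}.\tag{9}$$
The inequality follows from (8) and the definition of $\mathcal O_\infty(B)$.

Let $E'\subset\exp(J_j/\tau)$ be a compact interval, let $\Psi$ be a Blaschke product for $E'$, and set $\Phi=\zeta\Psi^2$. Then $|\Phi|\le1$ and $\Phi(\infty)=0$, and $\Phi\ge0$ on the negative axis. Shrinking a Cauchy contour onto $E'$ gives
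$$\Phi(-u)=\int_{E'}\frac{\phi(t)}{t+u}\,dt\qquad\text{with }|\phi|\le1/\pi.$$
Integrate this against $\nu'-\nu$, and use $dt/t=ds/\tau$ and Lemma 2. We obtain
$$\int\Phi(-u)\,d\nu'(u)\le\int\Phi(-u)\,d\nu(u)+CV,\tag{10}$$
where $C$ does not depend on $\Psi$.

**Step 2: proof of (a).** Let $E'=\exp(J_j/\tau)$, and let $\Lambda_j$ be the modulus of the pair $(E',[-\infty,0])$. Choose the $J_j$ so close to the $I_j$ that
$$\sum_j\frac1{\Lambda_j}\ge\frac{2\,\mathcal C(\tau)}{2+\eta}\qquad\text{for all }\tau\in[\tau_0,\tau_1].$$
Let $m_j$ be the number of atoms of $\mu_j$. Since $\sum_jm_j\le k$, some $j$ satisfies $2m_j\Lambda_j\le(2+\eta)k/\mathcal C(\tau)$.

For this $j$, place the zeros of $\Psi$ at the negatives of the atoms of $\nu$. The integral on the right of (10) then vanishes.

In the variable $v$, the measure $\lambda$ of (C2) has density of order $e^{-|v|/2}$. Also $\zeta(-u)\asymp1/(1+u)$. Both estimates are uniform in $\tau$. Regard $\lambda$ as a measure in $u$. Jensen's inequality, (6) and (9) give
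$$\log\int\Phi(-u)\,d\nu'\ \ge\ \int\log\Big(\Phi(-u)\frac{d\nu'}{d\lambda}\Big)\,d\lambda\ \ge\ \log\delta-2m_j\Lambda_j-C.$$
Together with (10), this proves (a).

**Step 3: proof of (b).** By compactness, it suffices to treat $\tau$ in a small neighborhood of a given $\bar\tau\in[\tau_0,\tau_1]$. Choose $j$ with $\omega_j(\bar\tau)\ge\omega_*$, and put $\theta=\omega_*-\eta$.

Take a compact interval $E'$ in the interior of $\exp(I_j/\bar\tau)$. Take a compact interval $F'\subset(-\infty,0)$ whose interior contains $-\exp([-B,B]/\bar\tau)$. If these are close enough to the original intervals, their harmonic measure exceeds $\theta$ at $0$ or at $\infty$. It therefore exceeds $\theta$ on some nondegenerate compact interval $S\subset(-\infty,0)\setminus F'$.

For a suitable fixed $J_j$ and all $\tau$ near $\bar\tau$, we have $E'\subset\exp(J_j/\tau)$ and $-\operatorname{supp}\nu\subset F'$. The mass of $\nu$ is bounded, because $\vartheta_jM_j\le C$ on $I_j$.

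Apply (10) with $\Psi=\Psi_N$ for the pair $(E',F')$, whose modulus we denote by $\Lambda$. By (7), for all $N$,
$$\min_S\Phi\ge c\,e^{-2N\Lambda(1-\theta)},\qquad \max_{F'}\Phi\le C\,e^{-2N\Lambda(1-\eta)}.$$
Since $\nu'(-S)\ge c\delta$ by (9), it follows that
$$\delta\le C\,e^{2N\Lambda(1-\theta)}\big(e^{-2N\Lambda(1-\eta)}+V\big).$$
As $\theta>\eta$ and $\delta>0$, this forces $V>0$. Taking $N=\lceil\log(1/V)/(2\Lambda)\rceil$ gives $\delta\le CV^{\theta-\eta}$. ∎

**Main proof.** Theorem 1 and Le Cam's bound give $n_k(\tau)\ge c\,e^{4k/\mathcal C(\tau)}$.

For the converse, take $\tau_0=\tau$, $\tau_1=\tau^*$ and $B>\max_j|\beta_j^*|$, so that $G^*\in\mathcal O_\infty(B)$. By Lemma 5(a), every alternative $G$ satisfies
$$V(G,G^*)\ge\varepsilon_k:=c\,(\tau^*-\tau)\,e^{-(2+\eta)k/\mathcal C(\tau)}.$$
Take $\widehat G$ from Lemma 3, and reject $G^*$ when $V(\widehat G,G^*)\ge\varepsilon_k/2$. By Markov's inequality, each error probability is at most $C\log(n)/(\varepsilon_k\sqrt n)$. Hence $\log n_k(\tau)\le(2+o(1))\log(1/\varepsilon_k)$. Letting $\eta\to0$ completes the proof. ∎

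### A.3 Proof of Theorem 3

**Upper bounds.** Apply Lemma 3 to $\mathcal O_{k_n}(B)$, and let $\widehat\tau$ be the temperature of $\widehat G$. Apply Lemma 5 to the estimate and the truth, with the colder of the two in the role of $G$.

Part (b) and Jensen's inequality give $R_n(k_n)\le C(\log(n)/\sqrt n)^{\omega_*-2\eta}$ for every small $\eta$. Part (a) gives $R_n(k_n)\le Ce^{Ck_n}\log(n)/\sqrt n$. These are the upper bounds in claims 2 and 3.

**Lower bound in claim 3.** Take $\mu_j=w_j^*\delta_0$ and change the temperature by $c/\sqrt n$. Lemma 1 and Le Cam's bound give $R_n(k_n)\ge c/(4\sqrt n)$.

**Lower bound in claims 1 and 2.** Fix $\tau\in[\tau_0,\tau_1)$, a number $\theta\in(\max_j\omega_j(\tau),1)$, and a small $\eta>0$. For small $h>0$, put $\delta=h^{\theta+2\eta}$. We construct measures $G$ and $G'$, with temperatures $\tau$ and $\tau+\delta$, such that $H(G,G')\le Ch$.

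Fix $j$. Let $E,F,\omega$ be as in Section 4, with modulus $\Lambda$, and put $N=\lceil\log(1/h)/\Lambda\rceil$. By the monotonicity in (C1), we have $\omega\le\omega_j(\tau)<\theta$ on $[-\infty,0]$. Hence $U=\{\omega\ge\theta\}$ is a compact subset of $\mathbb C\setminus(-\infty,0]$. Its boundary $\Gamma$ is an analytic Jordan curve around $E$, symmetric about the real axis.

**Step 1: choice of the intercepts.** Let $\Psi_N$ be the Blaschke product for $F$ with zeros in $E$ given by (C2), and set
$$T=\tfrac12(\Psi_N+1/\Psi_N),\qquad r=1/T.$$
The function $T$ is invariant under $\zeta\mapsto1/\zeta$, so it is a rational function of $z$ of degree $N$.

On $F$, write $\zeta=e^{i\varphi}$ with $\varphi\in[0,\pi]$, and $\Psi_N=e^{i\psi(\varphi)}$. Then $T=\cos\psi$, and $\psi$ increases from $0$ to $N\pi$. Moreover, $\psi'$ is a sum of $N$ Poisson kernels at points in a fixed compact subset of the disc, so $\psi'\ge cN$.

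Thus $T$ has $N$ simple zeros $-y_1,\dots,-y_N$ in the interior of $F$. Since $|dz/d\varphi|$ is bounded, $|T'(-y_i)|\ge cN$. Consequently,
$$r(z)=r(\infty)+\sum_{i=1}^N\frac{\varrho_i}{z+y_i},\qquad|\varrho_i|\le\frac CN.\tag{11}$$
For large $N$ we have $|\Psi_N|\le1/2$ on $U$, and hence $|\Psi_N|\le|r|\le3|\Psi_N|$ there. By (7),
$$\min_\Gamma|r|\ge c\,h^{\theta+\eta},\qquad\max_E|r|\le C\,h^{1-\eta}.\tag{12}$$
Put $\beta_i=-\tau\log y_i\in[-B,B]$. Let $G'$ have temperature $\tau+\delta$ and $\mu_j'=(w_j^*/N)\sum_i\delta_{\beta_i}$.

**Step 2: absorbing the temperature change into the scales.** With $\rho=\tau/(\tau+\delta)$, define
$$\Delta(t)=\frac{w_j^*}{N}\sum_{i=1}^N\Big[\sigma\big(\rho\log(t/y_i)\big)-\sigma\big(\log(t/y_i)\big)\Big].$$
For $t$ near $U$, the arguments of $\sigma$ stay in a fixed compact convex subset of the strip $|\operatorname{Im}z|<\pi$. Hence $\Delta$ is analytic near $U$, and $|\Delta|\le C\delta$ on $U$, uniformly in $N$.

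By (11),
$$\frac{r(z)-r(t)}{z-t}=-\sum_i\frac{\varrho_i}{(z+y_i)(t+y_i)}.$$
Divide by $r(z)$ and insert the result into Cauchy's formula for $\Delta(t)/t$. For $t\in E$, this gives
$$\frac{\Delta(t)}t=\sum_{i=1}^N\frac{\epsilon_i}{t+y_i}+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{r(t)}{r(z)}\,\frac{\Delta(z)\,dz}{z(z-t)},\qquad \epsilon_i=-\frac{\varrho_i}{2\pi\mathrm i}\oint_\Gamma\frac{\Delta(z)\,dz}{z\,r(z)(z+y_i)}.$$
The $\epsilon_i$ are real by symmetry. By (11) and (12),
$$|\epsilon_i|\le\frac{C\delta h^{-\theta-\eta}}N=\frac{Ch^\eta}N\le\frac{w_j^*}{2N}$$
for small $h$. The remainder integral is at most $C\delta h^{-\theta-\eta}h^{1-\eta}=Ch$ in modulus.

Let $G$ have temperature $\tau$ and $\mu_j=\sum_i(w_j^*/N+\epsilon_i)\,\delta_{\beta_i}$. This measure is positive, with mass in $[w_j^*/2,3w_j^*/2]$. For $s\in I_j$ and $t=e^{s/\tau}$,
$$|M_j'(s)-M_j(s)|=\Big|\Delta(t)-\sum_i\epsilon_i\frac{t}{t+y_i}\Big|\le Ch.$$

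**Step 3: conclusion.** Carry out this construction for every $j$. Since $M_j'\ge c$ on $I_j$, Lemma 1 gives $H(G,G')\le Ch$. Take $h=c/\sqrt n$ with $c$ small.

Because $F\subset[-\infty,0]$, fact (C1) gives $1/\Lambda\le\operatorname{cap}(L_j/\tau_0)$. Each of $G,G'$ therefore has at most $\frac12\mathcal C(\tau_0)\log n+O(1)$ atoms. For large $n$, both belong to $\mathcal O_{k_n}(B)$, and Le Cam's bound gives
$$R_n(k_n)\ge\delta/4\ge c\,n^{-(\theta+2\eta)/2}.$$
By continuity of $\omega_j(\tau)$, the number $\theta+2\eta$ can be taken arbitrarily close to $\omega_*$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

For $0<\vartheta<\pi$, a standard residue computation gives
$$\int_{\mathbb R}\frac{e^{i\xi u}\,du}{\cosh u+\cos\vartheta}=\frac{2\pi\sinh\vartheta\xi}{\sin\vartheta\,\sinh\pi\xi}.$$
Hence $\kappa_\rho$ is a symmetric probability density with characteristic function $\sinh(\pi\xi)/(\rho\sinh(\pi\xi/\rho))$.

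A standard logistic variable $L$ has characteristic function $\pi\xi/\sinh\pi\xi$. So if $W\sim\kappa_\rho$ is independent of $L$, then $L-W$ has the law of $L/\rho$. Equating distribution functions gives (3).

Next, subtract $\sigma(z)$ from both sides of (3), symmetrize in $v$, divide by $1-\rho$, and let $\rho\uparrow1$. The left side tends to $-z\sigma'(z)$, which equals $\tau\,\partial g/\partial\tau$ at $z=(s+\beta)/\tau$. The ratio $\kappa_\rho(v)/(1-\rho)$ tends to $1/(4\sinh^2(v/2))$, and it is at most $1/(4\sinh^2(v/4))$ for $\rho\ge1/2$. The second difference of $\sigma$ is $O(\min\{v^2,1\})$, so dominated convergence gives (4). ∎

### B.2 Proofs of Lemmas 1 and 2

*Lemma 1.* We may assume $\eta\le1/2$. The ratio $p_G/p_{G'}$ lies between $(1-\eta)/(1+\eta)$ and its reciprocal. Hence $|\sqrt{p_G/p_{G'}}-1|\le2\eta$, which implies the claim. ∎

*Lemma 2.* Write $V=V(G,G')$. Around each point supplied by (A) there is a neighborhood $O$ on which the density of $X$ and the least singular value of the matrix $(f_j(y|x))_{y,j}$ are bounded below. By (2),
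$$\int_O\sum_j|\pi_j-\pi_j'|\,dx\le CV.\tag{13}$$

The function $\log\sigma$ is 1-Lipschitz, so $\log M_j$ is $(1/\tau_0)$-Lipschitz whenever $\mu_j\ne0$. It follows that $\pi_j(x)\le C\pi_j(\tilde x)$ for all $x,\tilde x\in\mathcal X$. Also, $M_j'\asymp1$ on $I_j$, so $\pi_j'\ge c$. If $V\le v_0$ with $v_0$ small, (13) shows that each $\pi_j$ is bounded below at some point, and hence everywhere.

Put $\chi_j=\log(M_j/M_j')$. Then
$$\chi_j(s_j(x))-\chi_l(s_l(x))=\log\frac{\pi_j(x)}{\pi_j'(x)}-\log\frac{\pi_l(x)}{\pi_l'(x)}.$$
By (13), the left side has $L^1(O)$ norm at most $CV$. After shrinking $O$, we may take it to be a box in $C^1$ coordinates that include $s_j$ and $s_l$. By Fubini's theorem, $\chi_j$ is within $CV$ of a constant in $L^1$ of an open interval around the given point $s$.

Finitely many overlapping intervals of this kind cover $J_j$, and the constants on overlapping intervals differ by at most $CV$. Thus $\|\chi_j-\bar\chi_j\|_{L^1(J_j)}\le CV$ for a single constant $\bar\chi_j$. Since $\chi_j$ is $(2/\tau_0)$-Lipschitz, we also have $|\chi_j-\bar\chi_j|\le C$ on $I_j$. Taking $\vartheta_j=e^{-\bar\chi_j}$ proves both claims. ∎

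### B.3 Proof of Lemma 3

Rescale all weights so that the values of the $M_j$ at the midpoints of the $I_j$ sum to one. By the Lipschitz property above, the denominator in (2) is then bounded below.

For $|\operatorname{Im}z|\le\pi/2$ we have $|\sigma(z)|\le\sqrt2\,\sigma(\operatorname{Re}z)$. Hence each $M_j$ is analytic and uniformly bounded on a fixed Bernstein ellipse around $I_j$. It is approximated within $\varepsilon$ on $I_j$ by $O(\log(1/\varepsilon))$ Chebyshev terms with bounded coefficients.

Every subclass therefore has an $\varepsilon$-net in $V$, drawn from the subclass, whose size $N$ satisfies $\log N\le C\log^2(1/\varepsilon)$. Yatracos's minimum distance estimator over an $\varepsilon$-net of size $N$ has expected error at most $3\varepsilon+C\sqrt{\log(2N)/n}$ [24, Chapter 7]. Take $\varepsilon=1/n$. ∎

### B.4 Proof of Lemma 4

Put $t=e^z$, $u=e^{-v}$ and $E=e^J$. Let $\kappa$ be the law of $u$ under $\kappa_\rho$, so that $\sigma(\rho z)=\int t/(t+u)\,d\kappa(u)$. Differentiating (3) at $z=0$ gives $\int\sigma'\kappa_\rho=\rho/4$. Equivalently,
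$$\int\Big(\frac{1-u}{1+u}\Big)^2d\kappa(u)=1-\rho.\tag{14}$$

**Step 1: the error.** Take $r_{m-1}$ from (C3) for the pair $(E,[-\infty,0])$, and set
$$r(t)=r_{m-1}(t)\,\frac{t-1}{t+1}=\frac{P(t)}{D(t)}.$$
Here $P$ is monic of degree $m$, with zeros $\xi_l\in E\cup\{1\}$, and $\deg D\le m$. We have
$$r^2\le16\,e^{-2(m-1)/\operatorname{cap}(\ell)}\ \text{ on }E,\qquad r(-u)^{-2}\le\Big(\frac{1-u}{1+u}\Big)^2\ \text{ for }u>0.$$

Take the $m$-point Gauss rule for the measure $P(-u)^{-2}d\kappa(u)$, which has finite moments through order $2m$. Multiplying its weights by $P(-u_i)^2$ gives a positive measure $\widetilde\kappa=\sum_iq_i\delta_{u_i}$ on $(0,\infty)$. The measures $\kappa$ and $\widetilde\kappa$ give the same integral to $S(u)/P(-u)^2$ for every polynomial $S$ of degree at most $2m-1$.

If $S$ has degree $2m$ and positive leading coefficient, the integral under $\widetilde\kappa$ is the smaller one. This follows by subtracting a multiple of $\prod_i(u-u_i)^2$ from $S$. Taking $S(u)=D(-u)^2$ and using (14), we get
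$$\int r(-u)^{-2}d\widetilde\kappa\le\int r(-u)^{-2}d\kappa\le1-\rho.$$

For $t\in E$, the polynomial $P(-u)^2-r(t)^2D(-u)^2$ vanishes at $u=-t$. So the rule is exact for $(1-r(t)^2/r(-u)^2)/(t+u)$, and
$$\int\frac t{t+u}\,d(\kappa-\widetilde\kappa)=r(t)^2\int\frac t{t+u}\,r(-u)^{-2}\,d(\kappa-\widetilde\kappa).$$
The last integral is a difference of two numbers in $[0,1-\rho]$. This proves the error bound, with $v_i=-\log u_i$.

**Step 2: the nodes.** Use the variable $x=u/(1+u)\in(0,1)$. By (8), the density of $\kappa$ in $x$ is at least $\sin(\pi\rho)/\pi\ge2(1-\rho)/\pi$. By (14), $\kappa(|x-\frac12|>\frac14)\le4(1-\rho)$.

Fix $i$, and put
$$W=\frac{(1+u)\prod_{l\ne i}(u-u_l)^2}{P(-u)^2}\ge0.$$
The rule is exact for $(x-x_i)W$, and this function vanishes at all nodes. Hence
$$x_i=\frac{\int xW\,d\kappa}{\int W\,d\kappa}.$$

As a function of $x$, $W$ is a polynomial of degree at most $2m$ divided by $Z(x)=\prod_l(x+\xi_l(1-x))^2$. Since $\xi_l\in[e^{-A},e^A]$, we have $C^{-m}\le|Z|\le C^m$ on a fixed Bernstein ellipse around $[0,1]$ and its interior. Bernstein's approximation theorem then gives a polynomial $T$ of degree $O(m)$ with $|ZT-1|\le1/2$ on $[0,1]$.

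The polynomial $WZT$ has degree $O(m)$ and lies between $W/2$ and $3W/2$ on $[0,1]$. By Markov's inequality for its derivative, $W\ge\|W\|_\infty/6$ on a subinterval of length $c/m^2$. Therefore
$$\int xW\,d\kappa\ge c(1-\rho)\|W\|_\infty\,m^{-4},\qquad \int W\,d\kappa\le4\int xW\,d\kappa+4(1-\rho)\|W\|_\infty.$$
These inequalities give $x_i\ge cm^{-4}$. The same argument gives $1-x_i\ge cm^{-4}$. Since $v_i=\log((1-x_i)/x_i)$, the bound on the shifts follows. ∎

### B.5 Proof of Proposition 2

Let $S_1,\dots,S_K$ be independent positive stable variables with $\mathbb Ee^{-tS_y}=e^{-t^\rho}$, and put $W=(\log S_y)_{y\in[K]}$. Let $e_1,\dots,e_K$ be independent standard exponentials. For $z\in\mathbb R^K$, consider the index that minimizes $T_y=e_y/(e^{z_y}S_y)$.

Given $W$, this index has law $\operatorname{softmax}(z+W)$. Unconditionally, the $T_y^\rho$ are independent exponentials with rates $e^{\rho z_y}$. Hence
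$$\operatorname{softmax}(\rho z)=\mathbb E\operatorname{softmax}(z+W).$$

Apply this with $z=z(x)$ equal to the logits of $f_j$ divided by $\rho$. Up to a shift common to all classes, $z(x)$ is an affine function of a point in $[-1,1]^{d_0}$. Fix an integer $m\ge1$. The vector $W$ has exponential tails, so conditioning on $\|W\|_\infty\le m$ changes the expectation by at most $Ce^{-cm}$.

Softmax is analytic and bounded by $\sqrt2$ when all logits have imaginary part at most $\pi/4$ in absolute value. So the tensor Chebyshev truncation of degree $m$ approximates $\operatorname{softmax}(z+W)$ on the cube within $Ce^{-cm}$, uniformly in $W$.

By Carathéodory's theorem, the conditional means of the $K(m+1)^{d_0}$ coefficients are matched by a probability measure on at most $K(m+1)^{d_0}+1$ values of $W$. This approximates $f_j$ within $Ce^{-cm}$ by a convex combination of experts with slope $a_j^*/\rho$ and intercepts of size $O(m)$.

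Split $w_j^*$ in the proportions of this combination. The total gate of component $j$ is unchanged, for both the sigmoid and the softmax gate. Since $p_{G^*}$ is bounded below, $H(G,G^*)\le Ce^{-cm}$. For large $k$, take $m\asymp k^{1/d_0}$; the remaining values of $k$ are covered by enlarging $C$. ∎
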